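# Shared Information for a Markov Random Field and the Hadwiger Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov chain on a tree, shared information equals the smallest mutual information across a bipartition of the random variables. We ask by how much the two can differ for a Markov random field on another graph, and show that the answer is governed by the order $h$ of the largest complete minor of the graph. For every connected graph that is not a tree, the worst-case ratio lies between $h-1$ and $3h-6$, irrespective of the number of variables and their alphabets. It equals $h-1$ for chordal graphs and for graphs of treewidth at most three, and is at most $5$ for planar graphs. Operationally, this ratio compares the secret key rate available to every pair of terminals with that available to all of them together. The proof must contend with partitions whose atoms are disconnected: we show that a restriction to connected atoms, which costs nothing on a tree, can cost an arbitrarily large factor.

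## I. Introduction

Let $X_1,\ldots,X_m$, $m\ge2$, be finite-valued random variables (rvs), and suppose that each of $m$ terminals observes independent repetitions of one of them. The *shared information* $\mathrm{SI}(X_1,\ldots,X_m)$ is a minimum of normalized divergences over all partitions of the terminals. It arose in [2] as an upper bound on the rate of a secret key that all the terminals can generate by public discussion. The bound was shown to be tight in [3], and was studied as a measure of dependence in [4].

Confining the minimum to partitions with two atoms gives a simpler quantity, the smallest mutual information between a group of the rvs and the rest. We call it the *bipartition information*, $\mathrm{BI}(X_1,\ldots,X_m)$. By [5, Theorem III.1], it is the largest rate at which every *pair* of terminals can generate a secret key, with the others acting as helpers. For arbitrary rvs, the ratio $\mathrm{BI}/\mathrm{SI}$ can be as large as $m-1$.

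For a Markov chain on a tree, the ratio is $1$. This follows from a formula in [2], which Bhattacharya and Narayan [1] proved directly by establishing a global Markov property and then reducing the minimization to partitions with connected atoms. They proposed graphical models with cycles as a next step. Subsequent work characterizes shared information for the cliqueylon graph [6], reduces a graph with cut vertices to its blocks [7], and shows that connected atoms suffice for two target terminals on any connected graph [5]. These results give no bound on the ratio that is independent of $m$ for, say, a field on a square grid. Such a bound is known for the pairwise independent network [8], in which the edges carry mutually independent pairs of rvs. There the ratio is at most $2$, by the count that yields $k$ edge-disjoint spanning trees in a $2k$-edge-connected graph from the theorem of Nash-Williams and Tutte [9], [10].

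Our question is: *which property of a tree makes a bipartition sufficient, and how much of this sufficiency survives on other graphs?* Let $\rho(\mathcal G)$ be the supremum of $\mathrm{BI}/\mathrm{SI}$ over all Markov random fields (MRFs) on a connected graph $\mathcal G$. To our knowledge, this graph parameter has not been considered before. We make three contributions.

First, we determine $\rho(\mathcal G)$ for every graph to within a factor of three. If $h(\mathcal G)$ is the Hadwiger number of $\mathcal G$, and $\mathcal G$ is not a tree, then
$$h(\mathcal G)-1\ \le\ \rho(\mathcal G)\ \le\ 3h(\mathcal G)-6 .$$
Thus bipartitions approximate shared information on a family of graphs exactly when the family excludes some complete minor. The upper bound adapts the method of Duchet and Meyniel [11], who built a complete minor by repeatedly removing a small connected dominating set. In our setting, the size of such a set is the number of atoms of an optimal partition that it meets, and an atom can be scattered over the whole graph. The new ingredient is a pair of entropy functionals that control this number.

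Second, we give a simpler bound in terms of vertex degrees. It determines $\rho(\mathcal G)$ exactly for chordal graphs and for graphs of treewidth at most three, gives $\rho(\mathcal G)\le5$ for planar graphs, and contains the tree formula as a special case.

Third, we show that the reduction to connected atoms in [1] does not extend to general graphs even approximately.

Section II fixes definitions. Section III develops the properties of an MRF that we need. The upper bounds are proved in Section IV, and the lower bounds and constructions are in Section V. Section VI records what remains open. Two entropy calculations are deferred to the appendices.

## II. Preliminaries

Let $\mathcal M=\{1,\ldots,m\}$. For $A\subseteq\mathcal M$, let $X_A=(X_i,\ i\in A)$ and $A^c=\mathcal M\setminus A$. In entropies and mutual informations we write a set of indices in place of its rvs; for instance, $I(i\wedge A\mid B)$ stands for $I(X_i\wedge X_A\mid X_B)$. For a partition $\pi=(\pi_1,\ldots,\pi_k)$ of $\mathcal M$ into nonempty atoms, let
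$$\mathcal C(\pi)=\sum_{u=1}^kH(\pi_u)-H(\mathcal M),\qquad \mathcal I(\pi)=\frac{\mathcal C(\pi)}{k-1}\quad(k\ge2).$$

**Definition 1 (Shared and bipartition information).**
$$\mathrm{SI}(X_{\mathcal M})=\min_{\pi:\,|\pi|\ge2}\mathcal I(\pi),\qquad \mathrm{BI}(X_{\mathcal M})=\min_{\varnothing\ne A\subsetneq\mathcal M}I(A\wedge A^c).$$
A partition attaining the first minimum is *optimal*.

Since $\mathcal C(\pi)\ge I(\pi_1\wedge\pi_1^c)$,
$$\mathrm{SI}(X_{\mathcal M})\le\mathrm{BI}(X_{\mathcal M})\le(m-1)\,\mathrm{SI}(X_{\mathcal M}).\tag{1}$$

**Example 1** (cf. [2]). Let $X_{\mathcal M}$ be uniform on the binary $m$-tuples of even parity. Then $\mathcal C(\pi)=1$ bit for every partition with at least two atoms. Hence $\mathrm{BI}=1$ and $\mathrm{SI}=1/(m-1)$.

Throughout, $\mathcal G=(\mathcal M,\mathcal E)$ is a connected simple graph, and $\mathcal N(i)$ is the set of neighbors of $i$. Connectedness and components of a set of vertices refer to the subgraph that it induces. Two disjoint sets are *nonadjacent* if no edge joins them.

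**Definition 2 (Markov random field).** The rvs $X_{\mathcal M}$ form an MRF on $\mathcal G$ if
$$I\big(A\wedge B\mid(A\cup B)^c\big)=0\quad\text{for all nonadjacent }A,B.\tag{2}$$

*Remark 1.* This is the global Markov property [12], which requires $I(A\wedge B\mid S)=0$ whenever $S$ separates $A$ from $B$. To obtain the latter from (2), enlarge $A$ to the union of the components of $S^c$ that it meets, and $B$ to the rest of $S^c$. The joint probability mass function (pmf) need not be strictly positive. On a tree, MRFs coincide with Markov chains on that tree [1].

We use (2) in the following two forms. For nonadjacent $A,B$,
$$H(A'\mid A^c)=H\big(A'\mid(A\cup B)^c\big),\qquad A'\subseteq A.\tag{3}$$
For every vertex $i$,
$$I(i\wedge S)=I(i\wedge\{i\}^c)\ge\mathrm{BI}(X_{\mathcal M}),\qquad\mathcal N(i)\subseteq S\subseteq\{i\}^c.\tag{4}$$

**Definition 3 (Bipartition gap).** The *bipartition gap* of $\mathcal G$ is
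$$\rho(\mathcal G)=\sup\frac{\mathrm{BI}(X_{\mathcal M})}{\mathrm{SI}(X_{\mathcal M})},$$
where the supremum is over all MRFs on $\mathcal G$, with any finite alphabets, for which $\mathrm{SI}(X_{\mathcal M})>0$.

By (1), the excluded fields have $\mathrm{BI}=\mathrm{SI}=0$.

**Definition 4 (Minors).** A graph $\mathcal G'$ is a *minor* of $\mathcal G$ if there are disjoint nonempty connected sets $B_a\subseteq\mathcal M$, indexed by the vertices of $\mathcal G'$, such that an edge joins $B_a$ and $B_b$ whenever $a,b$ are adjacent in $\mathcal G'$. The *Hadwiger number* $h(\mathcal G)$ is the largest $t$ for which the complete graph $K_t$ is a minor of $\mathcal G$. The *contraction degeneracy* $d(\mathcal G)$ is the largest minimum degree of a minor of $\mathcal G$.

As $\mathcal G$ is connected, the sets $B_a$ can always be enlarged to partition $\mathcal M$. We write $h(W)$ for the Hadwiger number of the subgraph induced by $W$.

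The following facts are standard [13]; $\mathrm{tw}$ denotes treewidth.

- Always, $h(\mathcal G)-1\le d(\mathcal G)\le\mathrm{tw}(\mathcal G)$. Equality holds throughout if $\mathcal G$ is chordal or $\mathrm{tw}(\mathcal G)\le3$.
- Trees are the connected graphs with $h(\mathcal G)=2$.
- A nonempty graph with no $K_4$ minor has treewidth at most $2$, and hence a vertex of degree at most $2$.
- Planar graphs have $d(\mathcal G)\le5$.

## III. Properties of an MRF

The aim of this section is Lemma 4, which finds a connected dominating set that meets few atoms of a given partition, and Lemma 5, which allows it to be applied repeatedly.

We first agglomerate the field, as is done for trees in [1]. Call a partition a *coloring* if no edge has both ends in one atom. The vertices of $\pi_u$ are then said to have color $u$.

**Lemma 1 (Agglomeration).** *For every MRF $X$ on $\mathcal G$, there is an MRF $X'$ on a connected minor of $\mathcal G$ such that $\mathrm{SI}(X')=\mathrm{SI}(X)$, $\mathrm{BI}(X')\ge\mathrm{BI}(X)$, and some optimal partition for $X'$ is a coloring.*

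*Proof.* Let $\pi$ be optimal for $X$. Contract each component $B$ of each atom of $\pi$ to one vertex, and assign the rv $X_B$ to it. Nonadjacent sets in the contracted graph come from nonadjacent sets in $\mathcal G$, so (2) persists. Every partition of the new vertices comes from a partition of $\mathcal M$ with the same $\mathcal I$-value, so neither SI nor BI decreases. The partition $\pi$ is among these, and it has become a coloring. ∎

For the rest of this section, fix an MRF with $\lambda=\mathrm{BI}(X_{\mathcal M})>0$ and a coloring $\pi$. For $W\subseteq\mathcal M$, let $W_u=W\cap\pi_u$. The nonempty sets $W_u$ are the *color classes* of $W$, and $k(W)$ denotes their number.

**Definition 5.** For $W\subseteq\mathcal M$, let
$$\Psi(W)=\sum_uH(W_u\mid W^c)-H(W\mid W^c),$$
$$\Gamma(W)=\sum_uH(W_u)-H(W\mid W^c)=\Psi(W)+\sum_uI(W_u\wedge W^c).\tag{5}$$

Thus $\Psi(W)$ is the total correlation [14] of the color classes of $W$, given everything outside $W$. We have
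$$0\le\Psi(W)\le\Gamma(W),\qquad\Gamma(\varnothing)=0,\qquad\Gamma(\{i\})\ge\lambda,\qquad\Gamma(\mathcal M)=\mathcal C(\pi).$$
Neither functional is monotone under inclusion in general. Both are monotone under two particular deletions.

**Lemma 2 (Deletion).**

*(i) For every $W\subseteq\mathcal M$ and every color $v$,*
$$\Gamma(W)=\Gamma(W\setminus W_v)+I(W_v\wedge W^c),\tag{6}$$
$$\Psi(W)=\Psi(W\setminus W_v)+\sum_{u\ne v}I(W_u\wedge W_v\mid W^c).\tag{7}$$

*(ii) If $W=A\cup B$ with $A,B$ nonadjacent, then*
$$\Psi(W)=\Psi(A)+\Psi(B),\qquad\Gamma(A)=\Psi(A)+\sum_uI(A_u\wedge W^c).\tag{8}$$

*(iii) Deleting from $W$ a color class, or a union of components, increases neither $\Gamma$ nor $\Psi$.*

*Proof.* See Appendix A. ∎

The next lemma measures what is gained when a set $D$ is joined by a vertex of a new color that is not adjacent to it. The gain is in general divided between $\Gamma$ and $\Psi$. If the new color fails to link the vertex to $D$, then $\Gamma$ alone gains the full amount.

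**Lemma 3 (Growth).** *Let $F\subseteq\mathcal M$ and $i\in F_v$. Let $D$ be a union of components of $F\setminus F_v$ that contains no neighbor of $i$. Then*
$$\Gamma(F)+\Psi(F)\ge\Gamma(D)+\Psi(D)+\lambda.\tag{9}$$
*If, moreover, the component of $F$ containing $i$ is disjoint from $D$, then*
$$\Gamma(F)\ge\Gamma(D)+\lambda.\tag{10}$$

*Proof.* See Appendix B. ∎

**Lemma 4 (Connected domination).** *Let $W$ be nonempty and connected. There exist a union $T$ of color classes of $W$ and a nonempty connected set $D\subseteq T$ such that every vertex of $W\setminus T$ has a neighbor in $D$, and*
$$\lambda\,k(T)\le3\,\Gamma(W).\tag{11}$$

*Proof.* Call a pair $(T,D)$ *admissible* if $T$ is a nonempty union of color classes of $W$, $D$ is a component of $T$, and
$$\lambda\,k(T)\le2\Gamma(D)+\Psi(D).$$
A single color class, together with any one of its vertices, is admissible. Choose an admissible pair with $k(T)$ largest. By Lemma 2(iii), $\Psi(D)\le\Gamma(D)\le\Gamma(T)\le\Gamma(W)$, which gives (11).

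Let $U$ be the set of vertices in $W\setminus T$ with no neighbor in $D$, and suppose that $U\neq\varnothing$. Take a shortest path $p_0,p_1,\ldots,p_n$ in $W$ from $D$ to $U$; then $n\ge2$. Since $D$ is a component of $T$, we have $p_1\notin T$. By minimality of the path, the vertices $p_2,\ldots,p_{n-1}$ have no neighbor in $D$ and do not belong to $U$. Therefore they lie in $T$.

Let $i=p_n$ have color $v$, and set $T'=T\cup W_v$. Let $F$ be the union of the one or two components of $T'$ that meet $D\cup\{i\}$. As $D\subseteq F\setminus F_v\subseteq T$, the set $D$ is a component of $F\setminus F_v$, and Lemma 3 applies.

Suppose first that $F$ is connected. By (9) and $\Gamma(F)\ge\Gamma(D)$,
$$2\Gamma(F)+\Psi(F)\ge2\Gamma(D)+\Psi(D)+\lambda\ge\lambda\,k(T').$$
So $(T',F)$ is admissible, contrary to the choice of $T$.

Suppose next that $F$ has two components. By (10) and $\Psi(F)\ge\Psi(D)$,
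$$2\Gamma(F)+\Psi(F)\ge2\Gamma(D)+\Psi(D)+2\lambda\ge\lambda\,(k(T)+2).\tag{12}$$
Now $p_1\notin T'$, for otherwise the path would join $D$ to $i$ within $T'$. Let $w$ be the color of $p_1$, and set $T''=T'\cup W_w$, so that $k(T'')=k(T)+2$. The entire path lies in $T''$, and so $F$ is contained in a single component $D''$ of $T''$. The set $F$ is obtained from $D''$ by deleting the color class $D''_w$ and then a union of components. By Lemma 2(iii) and (12), $(T'',D'')$ is admissible, again a contradiction.

Hence $U=\varnothing$. ∎

Removing $T$ can disconnect $W$, and $\Gamma$ is not additive over components, because one color may occur in several of them. We restore connectedness by an extremal choice of a kind familiar from density arguments in graph theory.

**Definition 6 (Critical set).** A nonempty set $W$ is *critical* if $\Gamma(W')/k(W')>\Gamma(W)/k(W)$ for every nonempty $W'\subsetneq W$.

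Every nonempty set contains a critical set whose ratio $\Gamma/k$ is no larger, namely an inclusion-minimal minimizer of this ratio among its nonempty subsets.

**Lemma 5.** *A critical set is connected.*

*Proof.* Let $W$ be critical, $\mu=\Gamma(W)/k(W)$, and $\Phi(\cdot)=\Gamma(\cdot)-\mu k(\cdot)$. Then $\Phi(W)=\Phi(\varnothing)=0$, and $\Phi$ is positive on all other subsets of $W$. For each color class $W_u$, (6) gives
$$I(W_u\wedge W^c)-\mu=\Phi(W)-\Phi(W\setminus W_u)\le0.\tag{13}$$
Suppose that $W=A\cup B$ with $A,B$ nonempty and nonadjacent. By (8),
$$\Phi(A)\le\Psi(A)+\sum_{u:\,A_u\ne\varnothing}\big[I(W_u\wedge W^c)-\mu\big],$$
and likewise for $B$. Add the two inequalities. Every color of $W$ appears at least once on the right, and by (13) a second appearance can only lower the sum. Hence, using (8) and (5),
$$\Phi(A)+\Phi(B)\le\Psi(W)+\sum_{u:\,W_u\ne\varnothing}\big[I(W_u\wedge W^c)-\mu\big]=\Phi(W)=0.$$
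This contradicts $\Phi(A),\Phi(B)>0$. ∎

## IV. Shared Information and the Hadwiger Number

Our main result follows. Its lower bound is a construction, which is given in Section V.

**Theorem 6.** *Let $\mathcal G$ be a connected graph that is not a tree. Then*
$$h(\mathcal G)-1\le\rho(\mathcal G)\le3h(\mathcal G)-6.$$
*In particular, every MRF on $\mathcal G$ satisfies*
$$\frac{\mathrm{BI}(X_{\mathcal M})}{3h(\mathcal G)-6}\le\mathrm{SI}(X_{\mathcal M})\le\mathrm{BI}(X_{\mathcal M}).$$

*Remark 2.* The secret key capacity for all the terminals is $\mathrm{SI}(X_{\mathcal M})$ [2], [3]. For two terminals $i,j$, helped by the others, it is the minimum of $I(A\wedge A^c)$ over sets $A$ with $i\in A$, $j\notin A$ [5, Theorem III.1]. So if each pair of terminals can generate a key at rate $R$, with a protocol that may depend on the pair, then all of them can generate a common key at rate $R/(3h(\mathcal G)-6)$. On no graph can a rate above $R/(h(\mathcal G)-1)$ be guaranteed.

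*Proof.* The lower bound is contained in Proposition 9. For the upper bound, by Lemma 1 we may assume that an optimal partition $\pi$ is a coloring. This replaces $\mathcal G$ by a minor, whose Hadwiger number is at most the original value $h\ge3$. In the notation of Section III, we claim that for every integer $t\ge3$,
$$\lambda\,k(W)\le(3t-6)\,\Gamma(W)\qquad\text{whenever }h(W)\le t.\tag{14}$$
Taking $W=\mathcal M$ and $t=h$ then gives
$$\mathrm{SI}(X_{\mathcal M})=\frac{\Gamma(\mathcal M)}{k(\mathcal M)-1}\ge\frac{\lambda}{3h-6},$$
as required.

The claim is trivial for $W=\varnothing$. Passing to a subset cannot increase $h(W)$, so for each $t$ it suffices to prove (14) for critical $W$. We use induction on $t$.

**Step 1:** Let $t=3$, let $W$ be critical, and put $\mu=\Gamma(W)/k(W)$. Since $W$ has no $K_4$ minor, some $i\in W$ has at most two neighbors in $W$. Delete from $W$ the color classes of these neighbors, to get $W'$. The color $v$ of $i$ is not deleted, and $\mathcal N(i)\subseteq(W')^c$. With $W''=W'\setminus W'_v$, Lemma 2 and (4) give
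$$\Gamma(W)\ge\Gamma(W')\ge\Gamma(W'')+I\big(i\wedge(W')^c\big)\ge\Gamma(W'')+\lambda.$$
By criticality, $\Gamma(W'')\ge\mu k(W'')\ge\mu(k(W)-3)=\Gamma(W)-3\mu$. Hence $\lambda\le3\mu$, which is (14).

**Step 2:** Let $t\ge4$, and let $W$ be critical with $h(W)\le t$. By Lemma 5, $W$ is connected. Take $T$ and $D$ from Lemma 4. The set $D$ is connected, is disjoint from $W\setminus T$, and contains a neighbor of each vertex of $W\setminus T$. It therefore extends any complete minor in $W\setminus T$ by one vertex, so that $h(W\setminus T)\le t-1$. By (11), the induction hypothesis and Lemma 2(iii),
$$\begin{aligned}\lambda\,k(W)&=\lambda\,k(T)+\lambda\,k(W\setminus T)\\&\le3\,\Gamma(W)+(3t-9)\,\Gamma(W\setminus T)\\&\le(3t-6)\,\Gamma(W).\end{aligned}$$
This completes the induction. ∎

For several familiar classes of graphs, a local argument gives a sharper bound. It compares an optimal partition with one obtained by merging atoms, a device used also in [1], [4].

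**Theorem 7.** *For every connected graph $\mathcal G$, we have $\rho(\mathcal G)\le d(\mathcal G)\le\mathrm{tw}(\mathcal G)$.*

*Remark 3.* The largest value of $d(\mathcal G)$ among graphs of Hadwiger number $h$ is of order $h\sqrt{\log h}$ [15], [16]. Theorem 6 is therefore not a consequence of Theorem 7.

**Example 2.** A tree has $d(\mathcal G)=1$, and so $\mathrm{SI}=\mathrm{BI}$. Every bipartition separates the ends of some edge $(i,j)$, and so has mutual information at least $I(i\wedge j)$. The bipartition obtained by removing that edge has mutual information exactly $I(i\wedge j)$, by the global Markov property. This recovers the formula $\mathrm{SI}(X_{\mathcal M})=\min_{(i,j)\in\mathcal E}I(X_i\wedge X_j)$ of [1], [2].

*Proof of Theorem 7.* Let $d=d(\mathcal G)$. After applying Lemma 1, we may assume that an optimal partition $\pi=(\pi_1,\ldots,\pi_k)$ is a coloring, and that some vertex $i$ has at most $d$ neighbors. Let $v$ be the color of $i$, and let $U$ be the set of colors on $\{i\}\cup\mathcal N(i)$. Then $2\le|U|\le d+1$.

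Merge the atoms $\pi_u$, $u\in U$, to obtain a partition $\pi'$ with $k-|U|+1$ atoms. We have $\mathcal C(\pi)=(k-1)\,\mathrm{SI}$ and $\mathcal C(\pi')\ge(k-|U|)\,\mathrm{SI}$, the latter being trivial if $|U|=k$. Therefore
$$\begin{aligned}d\cdot\mathrm{SI}\ \ge\ \mathcal C(\pi)-\mathcal C(\pi')&=\sum_{u\in U}H(\pi_u)-H\Big(\bigcup_{u\in U}\pi_u\Big)\\&\ge I\Big(\pi_v\wedge\bigcup_{u\in U\setminus\{v\}}\pi_u\Big)\\&\ge I\big(i\wedge\mathcal N(i)\big)\ \ge\ \mathrm{BI},\end{aligned}$$
where the last step is by (4). ∎

**Corollary 8.** *Let $\mathcal G$ be connected.*

*(i) If $\mathcal G$ is chordal or has treewidth at most $3$, then $\rho(\mathcal G)=h(\mathcal G)-1=\mathrm{tw}(\mathcal G)$.*

*(ii) $\rho(\mathcal G)=1$ if $\mathcal G$ is a tree; $\rho(\mathcal G)=2$ if $\mathcal G$ has a cycle but no $K_4$ minor; and $\rho(\mathcal G)\ge3$ otherwise.*

*(iii) If $\mathcal G$ is planar, then $\rho(\mathcal G)\le5$.*

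*Proof.* Combine Theorem 7, the lower bound $\rho(\mathcal G)\ge h(\mathcal G)-1$, and the facts listed at the end of Section II. ∎

For instance, the $n\times n$ grid, $n\ge3$, has treewidth $n$, whereas its bipartition gap lies between $3$ and $5$.

## V. Fields with a Large Gap

### A. Minors

**Proposition 9.** *If $\mathcal G'$ is a connected minor of $\mathcal G$ with at least two vertices, then $\rho(\mathcal G')\le\rho(\mathcal G)$. Consequently, $\rho(\mathcal G)\ge h(\mathcal G)-1$.*

*Proof.* Take sets $B_a$ as in Definition 4 that partition $\mathcal M$. Let $Y=(Y_a)$ be an MRF on $\mathcal G'$ with $\mathrm{SI}(Y)>0$. Let the finite-valued rvs $Z_a$ be mutually independent and independent of $Y$, with $H(Z_a)\ge\mathrm{BI}(Y)$. The pairs $V_a=(Y_a,Z_a)$ form an MRF on $\mathcal G'$. Set $X_i=V_a$ for $i\in B_a$.

To verify (2), let $A,B$ be nonadjacent and $S=(A\cup B)^c$. A connected set $B_a$ that misses $S$ lies wholly in $A$ or wholly in $B$. So the indices $a$ fall into three sets $S',A',B'$, according as $B_a$ meets $S$, lies in $A$, or lies in $B$. The sets $A',B'$ are nonadjacent in $\mathcal G'$. Now $X_S$ and $V_{S'}$ determine each other, $X_A$ is a function of $V_{A'\cup S'}$, and $X_B$ is a function of $V_{B'\cup S'}$. Hence (2) for $X$ follows from (2) for $V$.

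A bipartition that splits some $B_a$ has mutual information at least $H(Z_a)$. A partition that splits no $B_a$ has the same $\mathcal I$-value as the corresponding partition for $Y$. Thus $\mathrm{BI}(X)\ge\mathrm{BI}(Y)$ and $\mathrm{SI}(X)\le\mathrm{SI}(Y)$, while $\mathrm{SI}(X)>0$ by (1). This proves the first assertion.

Every pmf is an MRF on a complete graph, so $\rho(K_h)=h-1$ by (1) and Example 1. The second assertion follows. ∎

This construction uses deterministic constraints and an interaction among $h$ variables. Neither is essential. Call a pmf *pairwise Gibbs* on $\mathcal G$ if it is a product of strictly positive functions of the single variables $x_i$ and of the pairs $(x_i,x_j)$, $(i,j)\in\mathcal E$. Such a pmf defines an MRF [12].

**Proposition 10.** *The supremum of $\mathrm{BI}/\mathrm{SI}$ over pairwise Gibbs pmfs on $\mathcal G$ is at least $h(\mathcal G)-1$.*

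*Proof.* Let $h=h(\mathcal G)$, and let $B_1,\ldots,B_h$ be connected, pairwise adjacent sets that partition $\mathcal M$. Choose $i_a\in B_a$ and, for $a<b$, an edge $(i_{ab},j_{ab})$ between $B_a$ and $B_b$. On the alphabet $\{-N,\ldots,N\}$, $N\ge1$, define
$$Q(x)=\sum_ax_{i_a}^2+2\sum_{a<b}x_{i_{ab}}x_{j_{ab}}+h^2N^2\sum_a\ \sum_{(i,j)\in\mathcal E:\ i,j\in B_a}\mathbb 1(x_i\ne x_j).$$
If $x$ takes a constant value $y_a$ on each $B_a$, then $Q(x)=(\sum_ay_a)^2$. Otherwise $Q(x)\ge h^2N^2-h(h-1)N^2>0$. So, as $\beta\to\infty$, the pairwise Gibbs pmfs proportional to $e^{-\beta Q(x)}$ converge to the pmf of $X_i=Y_a$, $i\in B_a$, where $Y$ is uniform on the points of $\{-N,\ldots,N\}^h$ with sum zero.

Let $N\to\infty$ with $h$ fixed. There are between $(2\lfloor N/h\rfloor+1)^{h-1}$ and $(2N+1)^{h-1}$ such points, so $H(Y)=(h-1)\log N+O(1)$. Any $h-1$ coordinates determine $Y$, and each coordinate has entropy at most $\log(2N+1)$. By subadditivity,
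$$H(Y_U)=\min\{|U|,h-1\}\log N+O(1),\qquad U\subseteq\{1,\ldots,h\}.$$
The two sides of a bipartition of $\mathcal M$ observe $Y_U$ and $Y_{U'}$, where $U,U'$ are nonempty and cover $\{1,\ldots,h\}$. Hence the limiting field has $\mathrm{BI}\ge\log N-O(1)$. The partition $(B_1,\ldots,B_h)$ gives $\mathrm{SI}\le(\log N+O(1))/(h-1)$.

For fixed alphabets, SI and BI are continuous in the pmf. The claim follows on taking first $N$ and then $\beta$ large. ∎

### B. Disconnected atoms

If partitions with connected atoms were always optimal to within a constant factor, a bound linear in $h(\mathcal G)$ could be sought by contracting the atoms and applying [11] directly. We show that they are not, by placing a Reed–Solomon codeword on a colored graph.

**Lemma 11.** *Let $1\le r<k$, and let $\pi$ be a coloring of $\mathcal G$ with $k$ colors in which the union of any $r+1$ color classes is connected. Let $f$ be a uniformly random polynomial of degree less than $k-r$ over a field of size $q\ge k$, and let $a_1,\ldots,a_k$ be distinct elements of the field. Then $X_i=f(a_u)$, $i\in\pi_u$, defines an MRF on $\mathcal G$ with*
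$$\mathrm{BI}(X_{\mathcal M})\ge\log q,\qquad\mathrm{SI}(X_{\mathcal M})\le\frac r{k-1}\log q.$$

*Proof.* By polynomial interpolation,
$$H(W)=\min\{k(W),\,k-r\}\log q,\qquad W\subseteq\mathcal M.\tag{15}$$
Let $A,B$ be nonadjacent, and $S=(A\cup B)^c$. If at most $r$ colors are absent from $S$, then $X_S$ determines $X_{\mathcal M}$, and (2) holds. Otherwise the union of the absent color classes is connected, since any two of its vertices lie in a union of $r+1$ of these classes. It therefore lies wholly in one of $A,B$, say in $A$. Then every color in $B$ occurs in $S$, so $X_B$ is a function of $X_S$, and (2) holds again.

By (15), $\mathcal C(\pi)=r\log q$. For a bipartition $(A,A^c)$, the numbers $k(A)$ and $k(A^c)$ are positive and sum to at least $k$, so (15) gives $I(A\wedge A^c)\ge\log q$. ∎

**Theorem 12.** *For every integer $r\ge2$, there is an MRF on a connected chordal graph, with $\mathrm{SI}(X_{\mathcal M})>0$, such that every partition $\sigma$ into at least two connected atoms satisfies*
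$$\mathcal I(\sigma)\ge\frac r2\,\mathrm{SI}(X_{\mathcal M}).$$

*Proof.* Let $k=r(r+1)$. Start with a clique on *core* vertices $1,\ldots,k$, where vertex $u$ has color $u$. For each $u$ and each set $S\subseteq\{1,\ldots,k\}\setminus\{u\}$ of size $k-r$, add a vertex $(u,S)$ of color $u$ whose neighbors are the core vertices in $S$. The vertex set is the union of a clique and an independent set, so the graph is chordal.

The set $S$ omits only $r-1$ of the colors other than $u$. Hence, in any union of $r+1$ color classes, each added vertex has a neighbor in the core, and the union is connected. Take the field of Lemma 11, and measure information in units of $\log q$. Then $0<\mathrm{SI}\le r/(k-1)\le1/r$. It remains to show that $\mathcal I(\sigma)\ge1/2$.

Let $\sigma$ have $\ell\ge2$ connected atoms. If one atom contains at least $k-r$ colors, its entropy is $H(\mathcal M)$. Each of the other atoms has entropy at least $1$, and so $\mathcal I(\sigma)\ge1$.

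Otherwise, (15) gives
$$\mathcal C(\sigma)=\sum_{j=1}^\ell k(\sigma_j)-(k-r)=r+e,$$
where $e$ is the number of pairs $(j,u)$ such that $\sigma_j$ contains a vertex of color $u$ but not the core vertex $u$. We count the atoms according to their number of core vertices.

- An atom with no core vertex supplies at least one such pair. There are at most $e$ of these atoms.
- Consider an atom with between $1$ and $r$ core vertices, and let $u$ be one of them. Choose $S$ of size $k-r$ avoiding all of them. The vertex $(u,S)$ has no neighbor in this atom, and so, by connectedness, belongs to another atom. This supplies a pair with color $u$. Distinct atoms of this kind give distinct colors $u$, so there are at most $e$ of them.
- At most $k/(r+1)=r$ atoms have more than $r$ core vertices.

Thus $\ell\le r+2e\le2\,\mathcal C(\sigma)$, whence $\mathcal I(\sigma)\ge1/2$. ∎

## VI. Closing Remarks

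Theorem 6 identifies the absence of large complete minors as the reason that a bipartition nearly attains shared information. Trees, which have no $K_3$ minor, are the first case and the only one without loss. By Proposition 10, the same two-sided estimate holds when the supremum in Definition 3 is restricted to strictly positive fields with pairwise interactions. The proofs of the upper bounds use only the chain rule and the nonnegativity of conditional mutual information. They apply, therefore, to nonsingular Gaussian MRFs as well, with differential entropy in place of entropy.

We have not closed the factor of three in Theorem 6, and know of no graph with $\rho(\mathcal G)>h(\mathcal G)-1$. A proof that the lower bound is always exact would have a purely graph-theoretic consequence. A *Kempe coloring* is one in which the union of any two color classes is connected. By Lemma 11 with $r=1$, a graph with a Kempe coloring with $k\ge2$ colors has $\rho(\mathcal G)\ge k-1$. The identity $\rho=h-1$ would thus give every such graph a $K_k$ minor. This is the unrooted form of a conjecture of Kriesell (see [17, Conjecture 1]), and implies Hadwiger's conjecture for uniquely colorable graphs; to our knowledge it is unresolved. A more accessible problem may be the supremum of $\rho$ over planar graphs, which lies between $3$ and $5$.

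It is also natural to compare the secret key capacity of a proper subset of the terminals with the smallest capacity of a pair within that subset. Our argument does not cover this case, since (4) is used at every vertex, and a helper need carry only very little information.

## Appendix A: Proof of Lemma 2

(i) Let $W'=W\setminus W_v$, so that $(W')^c=W_v\cup W^c$. By the chain rule,
$$H(W\mid W^c)=H(W_v\mid W^c)+H\big(W'\mid(W')^c\big).$$
Substituting this in Definition 5,
$$\Gamma(W)-\Gamma(W')=H(W_v)-H(W_v\mid W^c),$$
$$\Psi(W)-\Psi(W')=\sum_{u\ne v}\big[H(W_u\mid W^c)-H(W_u\mid W_v\cup W^c)\big].$$
These are (6) and (7).

(ii) By (2), $X_A$ and $X_B$ are conditionally independent given $X_{W^c}$. Together with (3), this gives, for all $A'\subseteq A$ and $B'\subseteq B$,
$$H(A'\cup B'\mid W^c)=H(A'\mid A^c)+H(B'\mid B^c).$$
Applying this to each pair $(A_u,B_u)$ and to $(A,B)$ yields $\Psi(W)=\Psi(A)+\Psi(B)$. Also, (3) gives $I(A_u\wedge A^c)=I(A_u\wedge W^c)$, and the second identity in (8) follows from (5).

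(iii) For a color class, the increments in (6) and (7) are nonnegative. For a union $B$ of components, let $A=W\setminus B$. Then $\Psi(A)\le\Psi(W)$ by (8). Since $I(A_u\wedge W^c)\le I(W_u\wedge W^c)$, comparing (8) with (5) gives $\Gamma(A)\le\Gamma(W)$. ∎

## Appendix B: Proof of Lemma 3

We first show that, under the hypotheses of the lemma and with $D=\varnothing$ permitted,
$$\Psi(F)+I(i\wedge F^c)\ge\Psi(D)+\lambda.\tag{16}$$
Let $R=F\setminus(F_v\cup D)$. The sets $D$ and $R$ are nonadjacent, and $(D\cup R)^c=F_v\cup F^c$. By (7) and (8),
$$\begin{aligned}\Psi(F)&=\Psi(D)+\Psi(R)+\sum_{u\ne v}I(F_u\wedge F_v\mid F^c)\\&\ge\Psi(D)+\Psi(R)+\sum_{u\ne v}I(R_u\wedge F_v\mid F^c).\end{aligned}$$
By (3), the set $D$ can be dropped from the conditioning in $\Psi(R)$:
$$\Psi(R)=\sum_{u\ne v}H(R_u\mid F_v\cup F^c)-H(R\mid F_v\cup F^c).$$
Combining the last two displays, and using subadditivity of entropy,
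$$\begin{aligned}\Psi(F)-\Psi(D)&\ge\sum_{u\ne v}H(R_u\mid F^c)-H(R\mid F_v\cup F^c)\\&\ge I(R\wedge F_v\mid F^c)\\&\ge I(i\wedge R\mid F^c).\end{aligned}$$
The vertex $i$ has no neighbor in $D$ by hypothesis, and none in $F_v$ because $\pi$ is a coloring. So $\mathcal N(i)\subseteq R\cup F^c$, and by (4),
$$I(i\wedge F^c)+I(i\wedge R\mid F^c)=I(i\wedge R\cup F^c)\ge\lambda.$$
This proves (16).

Next, by (6) and Lemma 2(iii),
$$\Gamma(F)=\Gamma(D\cup R)+I(F_v\wedge F^c)\ge\Gamma(D)+I(i\wedge F^c).$$
Adding this to (16) gives (9).

Finally, let $C$ be the component of $F$ containing $i$, and suppose that $D\subseteq A=F\setminus C$. Apply (16) with $(C,\varnothing)$ in place of $(F,D)$. Since $I(i\wedge C^c)=I(i\wedge F^c)$ by (3), we obtain
$$\Psi(C)+I(F_v\wedge F^c)\ge\lambda.\tag{17}$$
The set $D$ is a union of components of $A\setminus A_v$. By Lemma 2(iii), followed by (6), (5) and (3),
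$$\Gamma(D)\le\Gamma(A\setminus A_v)=\Psi(A)+\sum_{u\ne v}I(A_u\wedge F^c).\tag{18}$$
By (5) and (8),
$$\Gamma(F)=\Big[\Psi(A)+\sum_{u\ne v}I(F_u\wedge F^c)\Big]+\Big[\Psi(C)+I(F_v\wedge F^c)\Big].$$
The first bracket is at least $\Gamma(D)$ by (18), and the second is at least $\lambda$ by (17). This is (10). ∎
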